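\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Hysteresis and the continuum of outcomes in sparse\\ multi-agent systems with positive feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging dynamics with private signals are used to model populations whose outcomes spread over a continuum. Whether a model really does this is hard to decide when the signals are endogenous, because feedback can correlate them across the whole network. This paper gives a sufficient condition in terms of hysteresis. We consider sparse networks in which every agent gives non-vanishing weight to its neighbours and to a private signal. The final signals take finitely many values and are an arbitrary increasing function of independent initial bits, whose common bias is drawn uniformly. If the networks have no macroscopic bottleneck, then almost surely in every large population limit, either the steady state retains zero information per agent about the initial bits, or the distribution of outcomes has a density. Sparse networks with such a bottleneck always admit a counterexample. For the sign recommender model with a uniformly drawn bias, we deduce that the limiting outcomes on the giant component of a sparse Erd\H{o}s--R\'enyi graph have a density, however weak the recommender. We also show that on all sparse, bottleneck-free, locally convergent networks, with the population limit taken before the time limit, almost every bias leads this model either to consensus or to a density.
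\end{abstract}

\section{Introduction}

Opinions, tastes and levels of effort are often modelled by letting each agent in a network move towards the states of its neighbours. In the DeGroot model \cite{degroot} this ends in consensus, and in bounded confidence models \cite{hk} it ends in a small number of clusters. Real populations tend to look like neither, and accounting for their persistent disagreement is a recognised task for the theory of social learning \cite{golub}. The usual remedy, which goes back to Friedkin and Johnsen \cite{fj}, is to give each agent a private signal.

Sikder \cite{sikder} formulates what such a model should achieve: as the population grows, its steady state should approach a \textit{continuum} of outcomes. That paper studies necessary conditions for the agents to have distinct outcomes, and leaves sufficient conditions open. It also observes that a model which combines heterogeneity with \textit{hysteresis}, a lasting dependence on the initial state, needs endogenous ingredients. Its leading example of feedback is a recommender that sends each user the signal $+1$ or $-1$ closest to their current taste. Simulations of this model show consensus for some parameters and a smooth-looking histogram for others.

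Existing analyses do not say whether such a histogram approximates a density. For a closely related model of confirmation bias, \cite{ssvl} derives a mean-field description of cascades and a Gaussian approximation for large degrees. In \cite{candogan}, consensus is separated from persistent disagreement under feedback from a platform. For signals that do not respond to the evolving opinions, \cite{fraiman} proves that the distribution of opinions converges on sparse directed networks, and computes its mean and variance. Even for independent signals the existence of a density is delicate. A geometrically weighted sum of random signs can be singular \cite{erdos} or absolutely continuous \cite{solomyak}, depending on the ratio, and density theorems for sums over branching structures \cite{liu} rest on the independence of different branches. Feedback destroys this independence. The final signals result from arbitrarily long cascades, and there is no formula for their joint law.

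The aim of this paper is to establish the continuum without solving the dynamics. We show that, under positive feedback with finitely many signal values on a sparse network without bottlenecks, hysteresis itself forces a density. To our knowledge, no earlier result proves a density for steady states on sparse networks where discrete signals change through feedback. We first describe feedback abstractly, as a monotone map from initial conditions to final signals, and measure hysteresis by the information that the steady state retains. We then state the main theorem and explain it through random walks. Examples follow, and the proofs are in the Appendix.

There are three contributions. Firstly, for a uniformly drawn initial bias, we prove that a positive amount of retained information per agent implies a density, for every monotone rule, local or not. Secondly, we show that among sparse networks this implication holds exactly for those without a macroscopic bottleneck. Finally, we apply the method to the recommender model at every strength of feedback. For a typical bias we obtain a density for its steady states on sparse Erd\H{o}s--R\'enyi giant components, and a dichotomy between consensus and a density for its infinite population dynamics on sparse bottleneck-free networks.

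\section{Model and Definitions}

Let $G_N$ be a sequence of connected undirected graphs, where $G_N$ has a set $V$ of $N$ agents and $N\to\infty$. We write $d_v$ for the degree of $v$, $\vol(S)=\sum_{v\in S}d_v$, and $e(S,S')$ for the number of edges between disjoint sets. The set of agents within distance $r$ of an agent or set $S$ is $B(S,r)$. Each agent has a state in $[-1,1]$, and the states follow
\begin{equation}\label{eq:dyn}
x(t+1)=(I-\Lambda)Ax(t)+\Lambda b(t).
\end{equation}
Here $A$ is row stochastic, $\Lambda$ is diagonal with entries $\lambda_v\in(0,1)$, and $b(t)$ is the vector of private signals. If $b(t)\to b$, then $x(t)$ converges to
\begin{equation}\label{eq:ss}
x^*=Mb,\qquad M=F\Lambda,\qquad F=(I-(I-\Lambda)A)^{-1},
\end{equation}
because $(I-\Lambda)A$ is a contraction in the maximum norm.

Only the final signals enter Equation (\ref{eq:ss}), so we describe the feedback by the way they depend on the initial conditions. The initial conditions are independent bits $(\omega_w)_{w\in W}$, each equal to $1$ with probability $p$. We call $p$ the \textit{bias}. Often $W=V$ and $\omega_v$ is the initial leaning of $v$, but $W$ can be any finite set. Signals take values in a finite set $\Sigma\subset[-1,1]$ that has at least two elements and does not depend on $N$.

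\begin{defn}
(Monotone rule). A monotone rule is a map $b:\{0,1\}^W\to\Sigma^V$ such that every signal $b_v$ is nondecreasing in every bit.
\end{defn}

This is what we mean by positive feedback. The rule may vary arbitrarily with $N$. It may summarise delays, cascades of any length, or a platform that watches the whole population.

\begin{defn}
(Susceptibility). Let $s_w$ be the expected number of signals that change when bit $w$ is flipped. The susceptibility of the rule is $\chi_N(p)=N^{-1}\sum_w s_w$.
\end{defn}

\subsection{A continuum of outcomes}

The distribution of outcomes in a single run is
\[
\mu_N=\frac1N\sum_{v\in V}\delta_{x_v^*}.
\]
We regard it as a point of the compact space of probability measures on $[-1,1]$ with the weak topology.

\begin{defn}
(Continuum). A limit $\mu$ of the distributions $\mu_N$ is a continuum if it has a density with respect to Lebesgue measure.
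\end{defn}

In the limit, consensus is a single atom and fragmentation into clusters gives several atoms. A continuum excludes both, and also excludes concentration on a null Cantor set. It is a different property from the pairwise distinctness studied in \cite{sikder}. Distinct outcomes can all crowd towards one point, while a continuum allows individual ties but forces the fraction of tied pairs to vanish.

\begin{defn}
(Memory). Let $\omega'$ be a second, independent draw of the bits, with the same network and bias. The memory of the realised steady state is
\[
h_N=-\frac1N\log\Prob\big(x^*(\omega')=x^*(\omega)\mid G_N,p,\omega\big)\in[0,\infty].
\]
\end{defn}

Given the network and the bias, the mean of $h_N$ is the Shannon entropy of $x^*$ per agent. Memory tends to zero when the realised steady state had probability $e^{-o(N)}$. Positive memory is therefore hysteresis in an amount proportional to the population. Since $M$ is invertible, $x^*$ can be replaced by $b$ in the definition.

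\section{Hysteresis, bottlenecks and the continuum}

We make two regularity assumptions.

\begin{enumerate}
\item There is a fixed $\lambda>0$ such that $\lambda\le\lambda_v\le1-\lambda$ for all $v$, and $A_{uv}\ge\lambda/d_u$ for adjacent $u,v$. All other off-diagonal entries of $A$ are zero.
\item For every $\eta>0$ there is $\Delta$ such that $\vol\{v:d_v>\Delta\}\le\eta N$ for all large $N$.
\end{enumerate}

Assumption (1) allows unequal and asymmetric weights. Assumption (2) is what we mean by \textit{sparse}. It holds if the degrees are bounded, or if their mean square is bounded. The following topological condition turns out to be decisive.

\begin{defn}
(Bottleneck-free). The networks are bottleneck-free if for every $\eta>0$ there is $\delta>0$ such that, for all large $N$, every set $S$ with $\eta N\le|S|\le(1-\eta)N$ has $e(S,V\setminus S)\ge\delta N$.
\end{defn}

This is the condition of asymptotic expansion \cite{klvz}. It says nothing about small groups, which may be almost cut off from the rest. It holds for expanders, such as random regular graphs of degree at least three \cite{hlw}, and for the giant components of sparse Erd\H{o}s--R\'enyi graphs \cite{bjr}. When the network is random, we take it to be independent of $(p,\omega)$ and require each of the inequalities above to hold with probability tending to one.

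\begin{theorem}\label{thm:main}
Suppose Assumptions (1) and (2) hold, and let the bias $p$ be uniformly distributed on $[0,1]$.
\begin{itemize}
\item[(a)] Suppose the networks are bottleneck-free. For any sequence of monotone rules, every subsequential limit in distribution $(h,\mu)$ of $(h_N,\mu_N)$ satisfies, almost surely,
\[
h=0\qquad\text{or}\qquad\mu\text{ has a density.}
\]
The same holds for any fixed bias $p\in(0,1)$ at which $\chi_N(p)$ is bounded.
\item[(b)] Suppose the networks are not bottleneck-free. Then there are monotone rules with $\Sigma=\{-1,1\}$ and a subsequential limit in which, almost surely, $h>0$ and $\mu$ has an atom.
\end{itemize}
\end{theorem}

The conclusion concerns the outcomes within one run. The density does not come from averaging over the bias or over runs. The bias is randomised only to avoid exceptional values at which the susceptibility diverges.

In practice, the theorem replaces a question about arbitrarily fine scales by a counting question. To establish a continuum it is enough to show that every individual steady state is exponentially unlikely. This can often be checked by looking at small groups of agents, without understanding the cascades that occur elsewhere.

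\subsection{Switches and random walks}

We outline the reason for part (a). The entry $M_{ov}$ is the probability that a random walk from $o$ is absorbed by the private signal of $v$. It decays with distance, but between neighbours of bounded degree it changes by at most a constant factor. A walker who leaves $o$ therefore meets agents whose weight in $x_o^*$ has every order of magnitude.

Monotonicity bounds the integral of the susceptibility over $p$, by Russo's formula \cite{russo}. Together with positive memory, this yields a positive density of \textit{switches}. A switch is a bit which, with probability bounded away from zero, changes the signals near some agent in a prescribed pattern and changes nothing else for a long way around. We find the switches with the hypercontractive estimate of Kahn, Kalai and Linial \cite{kkl}, used as in Friedgut's junta theorem \cite{friedgut}. Bits with a macroscopic effect are first removed by a decision tree, as in regularity lemmas for Boolean functions \cite{jones}.

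Switches at the right distance from $o$ move $x_o^*$ by slightly less than any given scale $\varepsilon$. The difficulty is that whether one switch works depends on the others, and nothing bounds the rate at which this dependence decays. We overcome this by averaging over the switches met by a random walk on an expanding part of the network. The spectral gap makes the fluctuations of this average smaller than a power of $\varepsilon$, whatever the rule. This is a finite analogue of the spectral gap for factors of independent variables on nonamenable groups \cite{ln}. A discrete integration by parts then shows that the distribution of outcomes is nearly flat at scale $\varepsilon$. The errors are summable over scales, which gives a density by a smoothing argument of the kind used in \cite{dr}.

\section{Examples and Applications}

\subsection{Recommender systems}

In the recommender model of \cite{sikder}, agents weight their neighbours equally, so that $A_{uv}=1/d_u$ on edges, and
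\begin{equation}\label{eq:rec}
x(t+1)=(1-\alpha)Ax(t)+\alpha b(t),\qquad b_v(t)=\operatorname{sign}(x_v(t)).
\end{equation}
The strength $\alpha\in(0,1)$ is fixed. We start from $x_v(0)=2\omega_v-1$, and if $x_v(t)=0$ the recommender repeats its previous signal. The Appendix shows that the signals settle and that their final values form a monotone rule.

Call a set $S$ of agents an \textit{enclave} if
\[
e(S,V\setminus S)<\frac{\alpha^3}{4}\vol(S).
\]
An enclave that starts unanimous is never entirely converted, whatever happens outside it. Enclaves therefore supply the memory that Theorem \ref{thm:main} asks for.

\begin{theorem}\label{thm:er}
Fix $\alpha\in(0,1)$ and let $p$ be uniform on $[0,1]$. Suppose the networks are sparse and bottleneck-free, and contain at least $cN$ disjoint enclaves of bounded size for some $c>0$. Then every subsequential limit in distribution of the steady state distribution $\mu_N$ of Equation (\ref{eq:rec}) almost surely has a density. This applies, for every $\alpha\in(0,1)$, to the giant component of an Erd\H{o}s--R\'enyi graph with any fixed mean degree greater than one.
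\end{theorem}

The simulations in \cite{sikder}, with $1000$ agents and mean degree $12$, reach consensus when the recommender is weak. Theorem \ref{thm:er} shows that exact consensus does not survive in the large population limit. The two findings are compatible: enclaves are extremely rare at those parameters, and a density can be very sharply peaked near $\pm1$.

Without enclaves, consensus can survive. The next result shows that for an infinite population it is the only alternative to a continuum. The networks \textit{converge locally} \cite{bs} if, for every $r$, the distribution of the rooted ball of radius $r$ around a uniformly chosen agent converges.

\begin{theorem}\label{thm:dich}
Fix $\alpha\in(0,1)$, and suppose the networks are deterministic, sparse, bottleneck-free and locally convergent. For every $p$, the limit
\[
\mu^p=\lim_{t\to\infty}\ \lim_{N\to\infty}\ \frac1N\sum_v\delta_{x_v(t)}
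\]
exists for Equation (\ref{eq:rec}) and is non-random, where the inner limit is in probability. For Lebesgue almost every $p$, either $\mu^p\in\{\delta_{-1},\delta_1\}$ or $\mu^p$ has a density.
\end{theorem}

Thus, for almost every bias, this population does not fragment as it would under bounded confidence. Nor can a consensus cluster coexist with a continuum.

Both alternatives occur. If $\alpha>1/2$ no signal ever changes, so $\chi_N=1$, memory is positive, and Theorem \ref{thm:main} gives a density for every $p\in(0,1)$. For consensus we adapt an argument from majority dynamics \cite{mnt}. Suppose all eigenvalues of $A$ except the largest have modulus at most $\rho_0<1$, as on typical random regular graphs. Take $\alpha<(1-\rho_0)/4$ and $p>63/64$. Let $m_t$ and $\sigma_t$ be the degree-weighted mean and standard deviation of $x(t)$. With high probability $m_0\ge1/2$ and $\sigma_0\le1/4$. While these bounds hold, Chebyshev's inequality leaves weight at most $4\sigma_t^2$ on negative signals, so
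\[
\sigma_{t+1}\le(\rho_0+4\alpha)\sigma_t,\qquad m_{t+1}\ge(1-\alpha)m_t+\alpha(1-8\sigma_t^2)\ge\tfrac12 .
\]
Hence $\sigma_t\to0$ and $m_t\to1$ at rates independent of $N$, and $\mu^p=\delta_1$.

\subsection{Swarms and contagion}

Consider the synchronous swarm of \cite{sikder} on a line, with a fixed finite set of landmarks. Each agent starts at a left or a right position according to its bit, and its signal is the nearest landmark, with ties broken to the right. The nearest landmark is a nondecreasing function of position. Provided the signals settle, they form a monotone rule.

The signals can also be produced by a separate process. Suppose the bits mark the early adopters of a product, further agents adopt once enough of their contacts have done so, and adopters receive a higher signal than the rest. This rule is monotone even if the contacts form a different network from $G_N$. In both examples Theorem \ref{thm:main} applies under its assumptions on $G_N$, $A$ and $\Lambda$.

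\subsection{Models without a continuum}

The following three models have $\Lambda=\alpha I$, equal weights on neighbours, bounded susceptibility and positive memory. Each violates one hypothesis of Theorem \ref{thm:main}(a).

\textit{A bottleneck.} Run the recommender on a ring with $\alpha>1/2$. The signals remain independent, and a limiting outcome has the form $c\sum_{j\in\mathbb Z}r^{|j|}b_j$, where $r\in(0,1)$ solves $r+1/r=2/(1-\alpha)$. These values are covered by $2\cdot3^n$ intervals of length $O(r^n)$. Since $r<1/3$, the limit is singular.

\textit{A dense network.} On the complete graph the same model gives $x_v^*=\alpha b_v+(1-\alpha)(2p-1)+o(1)$ with high probability. The limit consists of two atoms.

\textit{A rule that is not monotone.} On a regular expander, put $y=2\omega-\one$ and $b=\frac12(I-(1-\alpha)A)y$. The signals take finitely many values, but $x^*=\alpha y/2$ takes only two. So memory alone, without positive feedback, does not produce a continuum.

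\section{Conclusion}

We have given a sufficient condition for averaging dynamics with endogenous signals to produce a continuum of outcomes. On sparse bottleneck-free networks, under monotone feedback with finitely many signal values and a typical bias, a steady state with positive memory has a density in the limit. The same local flexibility that lets a population remember its initial state also spreads out the outcomes of its agents at every scale.

Several questions remain. We do not treat biases at which the susceptibility diverges, and the symmetric value $p=1/2$ could be one of them. Lattices have bottlenecks, so our results do not cover the recommender model on them. Finally, Theorem \ref{thm:dich} takes the population limit first, and we have not shown that its two limits can be exchanged. Theorems \ref{thm:main} and \ref{thm:er} concern the steady states of finite populations and need no such exchange.

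\section*{Appendix}

\subsection*{A1: Networks and random walks}

Consider a walk that is absorbed at its current position $v$ with probability $\lambda_v$, and otherwise moves according to $A$. The probability that the walk from $o$ is absorbed at $u$ is $M_{ou}$. So $M$ is row stochastic, and under Assumption (1),
\begin{equation}\label{eq:M}
M_{oo}\ge\lambda,\qquad
\sum_{u:\,\dist(o,u)\ge r}M_{ou}\le(1-\lambda)^r,\qquad
M_{ov}\ge\frac{\lambda^3}{d_u}M_{ou}\quad\text{for adjacent }u,v.
\end{equation}
The last inequality follows from $F=I+F(I-\Lambda)A$, which gives $M_{ov}\ge F_{ou}(1-\lambda_u)A_{uv}\lambda_v$, and from $F_{ou}\ge M_{ou}$.

\begin{lemma}\label{lem:sparse}
Suppose Assumption (2) holds. For all $r$ and $\eta>0$ there are $\delta>0$ and $L$ such that, for large $N$:
\begin{itemize}
\item[(a)] $|B(S,r)|\le\eta N$ whenever $|S|\le\delta N$;
\item[(b)] $|B(v,r)|\le L$ for all but at most $\eta N$ agents $v$.
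\end{itemize}
\end{lemma}

\begin{proof}
For every $\Delta$ we have $|B(S,1)|\le(\Delta+1)|S|+\vol\{v:d_v>\Delta\}$. This proves (a) for $r=1$, and induction gives the general case. For (b), apply (a) to $S=\{v:d_v>\Delta\}$ with $\Delta$ large. Every $v\notin B(S,r)$ has $|B(v,r)|\le(\Delta+1)^r$.
\end{proof}

The next lemma extracts a large expander by removing a maximal poorly connected set. This is a standard device; compare \cite{klvz}.

\begin{lemma}\label{lem:core}
Suppose the networks are sparse and bottleneck-free, and let $0<\eta<1/10$. There are $\Delta\ge1$ and $\rho\in(0,1)$ such that the following holds for large $N$. There is a set $K$ of at least $(1-2\eta)N$ agents, all of degree at most $\Delta$, and a symmetric stochastic matrix $Q$ on $K$ whose off-diagonal entries are supported on edges. Its eigenvalues on the vectors orthogonal to $\one$ lie in $[0,\rho]$.
\end{lemma}

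\begin{proof}
Take $\delta\le1$ from the bottleneck-free condition for $\eta$. Choose $\Delta$ so that the agents of degree above $\Delta$ have volume at most $\min(\eta,\delta/2)N$, and let $V'$ be the set of remaining agents. Let $S\subset V'$ be a largest set, possibly empty, with $|S|\le3N/4$ and $e(S,V'\setminus S)\le\delta|S|/2$. If $|S|\ge\eta N$, then $e(S,V'\setminus S)\ge\delta N-\delta N/2>\delta|S|/2$, which is impossible. Hence $K=V'\setminus S$ has at least $(1-2\eta)N$ elements.

Let $S'\subset K$ be nonempty with $|S'|\le|K|/2$. Then $|S\cup S'|\le3N/4$, so maximality gives
\[
\tfrac\delta2(|S|+|S'|)<e(S\cup S',K\setminus S')\le\tfrac\delta2|S|+e(S',K\setminus S').
\]
The graph induced on $K$ therefore has edge expansion at least $\delta/2$. By Cheeger's inequality \cite{hlw}, the second smallest eigenvalue of its Laplacian $\mathcal L$ is at least $(\delta/2)^2/(2\Delta)$. The largest is at most $2\Delta$. Take $Q=I-\mathcal L/(2\Delta)$ and $\rho=1-\delta^2/(16\Delta^2)$.
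\end{proof}

The spectral decomposition of $Q$ gives, for all $z\in\mathbb R^K$,
\begin{equation}\label{eq:Q}
(Q^t)_{ov}\le\rho^t+\frac1{|K|},\qquad
\norm{Q^tz}_2^2\le\rho^{2t}\norm z_2^2+\frac1{|K|}\Big(\sum_vz_v\Big)^2 .
\end{equation}
Let $(Y_t)$ be the walk with transition matrix $Q$ and a uniform starting point, and let $\Gamma\subset K$ have $|\Gamma|\ge\theta'|K|$. Then
\begin{equation}\label{eq:avoid}
\Prob(Y_t,\dots,Y_{t+n-1}\notin\Gamma)\le\big(1-(1-\rho)\theta'\big)^{n-1}.
\end{equation}
Indeed, if $z$ vanishes on $\Gamma$, then $0\le\langle z,Qz\rangle\le(\rho+(1-\rho)(1-\theta'))\norm z_2^2$ by Cauchy--Schwarz. This bounds the norm of the submatrix of $Q$ indexed by $K\setminus\Gamma$.

\subsection*{A2: Influences and a criterion for densities}

For a function $Z$ of the bits, let $D_wZ$ be its value with $\omega_w=1$ minus its value with $\omega_w=0$. It does not depend on $\omega_w$. Put $I_w(Z)=\Prob(D_wZ\ne0)$, so that $s_w=\sum_vI_w(b_v)$.

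Let $\gamma$ be the smallest gap between elements of $\Sigma$, and let $\bar b=N^{-1}\sum_vb_v$. For a monotone rule, $\E D_w\bar b\ge\gamma s_w/N$. Russo's formula states that $\frac{d}{dp}\E\bar b=\sum_w\E D_w\bar b$. Since $|\bar b|\le1$,
\begin{equation}\label{eq:russo}
\int_0^1\chi_N(p)\,dp\le\frac2\gamma .
\end{equation}

In the rest of A2 and in A3, the bias is deterministic. It may depend on $N$, but lies in a fixed interval $[p_0,1-p_0]$ with $p_0>0$. Let $\widehat Z(J)$, for $J\subset W$, be the coefficients of $Z$ in the orthonormal basis $e_J=\prod_{w\in J}\frac{\omega_w-p}{\sqrt{p(1-p)}}$. We use the following form of hypercontractivity \cite[Chapters 9 and 10]{odonnell}. There is $C_0=C_0(p_0)\ge1$ such that, for every function $Z$ and every $m$,
\[
\sum_{|J|\le m}\widehat Z(J)^2\le C_0^m\,\big(\E|Z|^{4/3}\big)^{3/2}.
\]
If $|Z|\le1$, the function $\sqrt{p(1-p)}\,D_wZ=\sum_{J\ni w}\widehat Z(J)e_{J\setminus\{w\}}$ is bounded by $1$ and is nonzero with probability $I_w(Z)$. Parseval's identity, summed over $w$, and hypercontractivity therefore give
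\begin{equation}\label{eq:kkl}
\sum_{|J|>m}\widehat Z(J)^2\le\frac1m\sum_wI_w(Z),\qquad
\sum_{J\ni w,\ |J|\le m}\widehat Z(J)^2\le C_0^mI_w(Z)^{3/2}.
\end{equation}

Call a sequence of families $(Z_v)_{v\in V}$ with $|Z_v|\le1$ \textit{diffuse} if the numbers $i_w=N^{-1}\sum_vI_w(Z_v)$ satisfy
\[
\sum_wi_w=O(1)\qquad\text{and}\qquad\max_wi_w\to0.
\]
In particular, $(b_v)$ is diffuse exactly when $\chi_N=O(1)$ and $\max_ws_w=o(N)$.

\begin{lemma}\label{lem:local}
Let $(b_v)$ be diffuse, and fix $r$ and $C$. Suppose that $|Z_v|\le1$, that $Z_v=0$ unless $|B(v,2r)|\le C$, and that
\[
I_w(Z_v)\le C\sum_{u\in B(v,r)}I_w(b_u)+\one\{w=w(v)\}.
\]
Here $v\mapsto w(v)$ is defined on some of the agents and takes each value at most $C$ times. Then $(Z_v)$ is diffuse.
\end{lemma}

\begin{proof}
Each $u$ lies in $B(v,r)$ for at most $C$ agents $v$ with $Z_v\not\equiv0$, because all such agents are within distance $2r$ of any one of them. So the first term contributes at most $C^2s_w/N$ to $i_w$. The second contributes at most $C/N$ to each $i_w$, and at most $1$ to their sum.
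\end{proof}

\begin{lemma}\label{lem:conc}
Let $(Z_v)$ be diffuse.
\begin{itemize}
\item[(a)] $\Var(N^{-1}\sum_vZ_v)\to0$.
\item[(b)] Let $K,Q,\rho$ be as in Lemma \ref{lem:core} and fix $t$. For deterministic coefficients with $|c_{ov}|\le(Q^t)_{ov}$,
\[
\frac1N\sum_{o\in K}\Var\Big(\sum_{v\in K}c_{ov}Z_v\Big)\le\rho^{2t}+o(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We first show that
\[
\Xi_N=\sum_{J\ne\emptyset}\Big(\frac1N\sum_v|\widehat Z_v(J)|\Big)^2\longrightarrow0 .
\]
By Cauchy--Schwarz and Equation (\ref{eq:kkl}), the sets with $|J|>m$ contribute at most $m^{-1}\sum_wi_w$. By Minkowski's inequality, Equation (\ref{eq:kkl}) and Jensen's inequality, the others contribute at most
\[
\sum_w\sum_{J\ni w,\,|J|\le m}\Big(\frac1N\sum_v|\widehat Z_v(J)|\Big)^2
\le C_0^m\sum_w\Big(\frac1N\sum_vI_w(Z_v)^{3/4}\Big)^2
\le C_0^m\sum_wi_w^{3/2}.
\]
This tends to zero for fixed $m$. Letting $m\to\infty$ proves the claim.

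The variance in (a) is at most $\Xi_N$. For (b), let $z_J=(|\widehat Z_v(J)|)_{v\in K}$. By Parseval's identity and Equation (\ref{eq:Q}), the left side is at most
\[
\frac1N\sum_{J\ne\emptyset}\norm{Q^tz_J}_2^2\le\frac{\rho^{2t}}N\sum_{v\in K}\Var(Z_v)+\frac N{|K|}\,\Xi_N\le\rho^{2t}+o(1).\qedhere
\]
\end{proof}

Let $\mathcal F_\varepsilon$ be the set of $C^2$ functions $f$ on $\mathbb R$ with $|f|\le1$, $|f'|\le\varepsilon^{-1}$ and $|f''|\le\varepsilon^{-2}$.

\begin{lemma}\label{lem:ac}
Let $\nu$ be a finite measure on $\mathbb R$. Suppose there are $c,C>0$ such that $|\varepsilon\int f'\,d\nu|\le C\varepsilon^c$ for all small $\varepsilon$ and all $f\in\mathcal F_\varepsilon$. Then $\nu$ has a density.
\end{lemma}

\begin{proof}
Let $\varphi_\varepsilon$ be the centred Gaussian density of variance $\varepsilon^2$, and put $u_\varepsilon=\nu*\varphi_\varepsilon$. We have $\norm{\varphi_\varepsilon'}_1=\sqrt{2/\pi}\,\varepsilon^{-1}$ and $\norm{\varphi_\varepsilon''}_1=\sqrt{8/(\pi e)}\,\varepsilon^{-2}$. So $\psi*\varphi_\varepsilon\in\mathcal F_\varepsilon$ for every measurable $\psi$ with $|\psi|\le1$. Taking the supremum over $\psi$ gives $\norm{u_\varepsilon'}_1\le C\varepsilon^{c-1}$. By the heat equation,
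\[
\partial_\varepsilon u_\varepsilon=\varepsilon u_\varepsilon''=\varepsilon\,u'_{\varepsilon/\sqrt2}*\varphi'_{\varepsilon/\sqrt2},
\]
so $\norm{\partial_\varepsilon u_\varepsilon}_1=O(\varepsilon^{c-1})$. This is integrable at zero. Hence $u_\varepsilon$ converges in $L^1$ as $\varepsilon\to0$, and its limit is a density for $\nu$.
\end{proof}

\subsection*{A3: Densities for diffuse rules}

The following proposition is the main step towards all three theorems. Given $L$, call a bit \textit{heavy} if $s_w>L$, and let $H$ be the set of heavy bits.

\begin{prop}\label{prop:core}
Suppose Assumptions (1) and (2) hold, the networks are deterministic and bottleneck-free, and $p\in[p_0,1-p_0]$. Let the rules be monotone and diffuse. Suppose that for some fixed $L$ and $\theta>0$,
\begin{equation}\label{eq:active}
\frac1N\sum_v\E\Var(b_v\mid\omega_H)\ge\theta .
\end{equation}
Then every subsequential limit $\mu$ of $\E\mu_N$ has a density, and $\mu_N\to\mu$ in probability along the same subsequence.
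\end{prop}

\begin{proof}
Write $x=Mb$, and assume that $\E\mu_N\to\mu$.

\medskip\noindent\textit{Step 1: concentration.}
Let $f$ be Lipschitz with $|f|\le1$. For fixed $r$ and $C$, put
\[
Z_o=f\Big(\sum_{u\in B(o,r)}M_{ou}b_u\Big)\one\{|B(o,2r)|\le C\}.
\]
By Lemmas \ref{lem:local} and \ref{lem:conc}(a), the variance of $N^{-1}\sum_oZ_o$ tends to zero. By Equation (\ref{eq:M}) and Lemma \ref{lem:sparse}(b), this average is uniformly as close as we like to $\int f\,d\mu_N$ once $r$, then $C$, then $N$ are large. So $\mu_N\to\mu$ in probability.

\medskip\noindent\textit{Step 2: switches.}
For $\tau>0$, let $\Gamma_0$ be the set of agents $v$ for which some bit $w(v)\notin H$ has $I_{w(v)}(b_v)\ge\tau$, and fix such a bit for each of them. We have $\E\Var(b_v\mid\omega_H)=\sum_{J\not\subset H}\widehat b_v(J)^2\le1$. Applying Equation (\ref{eq:kkl}) to the agents outside $\Gamma_0$ gives
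\[
\theta\le\frac{|\Gamma_0|}N+\Big(\frac1m+C_0^m\sqrt\tau\Big)\chi_N .
\]
Choose $m$ and then $\tau$, independently of $N$, so that $|\Gamma_0|\ge\theta N/2$. Each bit equals $w(v)$ for at most $L/\tau$ agents.

Next we control where the effects of these bits are felt. Put
\[
\xi_N(r)=\frac1N\sum_{v\in\Gamma_0}\ \sum_{u:\,\dist(u,v)=r}I_{w(v)}(b_u),\qquad\text{so that}\qquad\sum_r\xi_N(r)\le L .
\]
Pass to a subsequence along which $\xi_N(r)\to\xi(r)$ for every $r$. Then $\sum_r\xi(r)\le L$, so we can fix $R$ with $\sum_{r>R}\xi(r)<\tau\theta/16$. By Lemma \ref{lem:sparse}(b), fix $L_1$ so that at most $\theta N/8$ agents have $|B(v,R+1)|>L_1$.

Now let $R'>R$ be any fixed radius, and choose $L_2=L_2(R')$ so that at most $\theta N/8$ agents have $|B(v,2R')|>L_2$. For large $N$, Markov's inequality shows that at most $\theta N/8$ agents of $\Gamma_0$ have
\[
\sum_{u:\,R<\dist(u,v)\le R'}I_{w(v)}(b_u)>\tau/2 .
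\]
Removing these three exceptional sets from $\Gamma_0$ leaves a set $\Gamma_1$ of at least $\theta N/8$ agents.

Let $v\in\Gamma_1$. With probability at least $\tau/2$, the vector $D_{w(v)}b$ is nonzero at $v$ and vanishes on $B(v,R')\setminus B(v,R)$. It has at most $|\Sigma|^{2L_1}$ possible restrictions to $B(v,R)$, and all are nonnegative by monotonicity. So there is a deterministic $z^v\in[0,2]^V$, supported on $B(v,R)$ and with $z^v_v\ge\gamma$, such that the event
\[
U_v=\{D_{w(v)}b_u=z^v_u\text{ for all }u\in B(v,R')\}
\]
has probability at least $q=\tau/(2|\Sigma|^{2L_1})$. The event $U_v$ does not depend on the bit $w(v)$. The constants $R$, $L_1$ and $q$ do not depend on $R'$.

Define
\[
Z_v=\one_{U_v},\qquad Z'_v=\one_{U_v}\,(\omega_{w(v)}-p)
\]
for $v\in\Gamma_1$, and set both to zero elsewhere. Then $\E Z'_v=0$. A bit $w\ne w(v)$ can affect $Z_v$ or $Z'_v$ only if it affects some $b_u$ with $u\in B(v,R')$ for one of the two values of $\omega_{w(v)}$. This has probability at most $p_0^{-1}\sum_{u\in B(v,R')}I_w(b_u)$. By Lemma \ref{lem:local}, both families are diffuse for each fixed $R'$.

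\medskip\noindent\textit{Step 3: switches at a given scale.}
Fix $0<\eta<\theta/32$, and take $K,Q,\Delta,\rho$ from Lemma \ref{lem:core}. Put
\[
g=\log\frac\Delta{\lambda^3},\qquad\sigma=\frac{\log(1/\rho)}g,\qquad\kappa=\frac{\min(\sigma,1)}4 .
\]
By Equation (\ref{eq:M}), the function $v\mapsto\log M_{ov}$ changes by at most $g$ along an edge within $K$. For small $\varepsilon>0$, put
\[
\ell=\log\frac1\varepsilon,\qquad n=\Big\lfloor\frac{\kappa\ell}g\Big\rfloor,\qquad T_0=\Big\lceil\frac{3\ell}{\log(1/\rho)}\Big\rceil,\qquad T=T_0+n .
\]
Apply Step 2 with a radius $R'>R$ such that $2(1-\lambda)^{R'-T}\le\varepsilon^3$. The set $\Gamma=\Gamma_1\cap K$ has at least $\theta N/16$ elements. From now on, implied constants do not depend on $\varepsilon$, on $N$ or on the test function, and $o(1)$ refers to $N\to\infty$ with $\varepsilon$ fixed.

For $o,v\in K$ define
\begin{equation}\label{eq:weights}
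c_{ov}=\one\{v\in\Gamma,\ \varepsilon^{1+3\kappa}\le M_{ov}\le\varepsilon^{1+\kappa}\}\sum_{t=0}^T(Q^t)_{ov}.
\end{equation}
Clearly $\sum_vc_{ov}\le T+1=O(\ell)$. Only times $t\ge\ell/g$ contribute. Indeed, if $t<\ell/g$ and $(Q^t)_{ov}>0$, then $M_{ov}\ge\lambda e^{-gt}>\lambda\varepsilon$, which exceeds $\varepsilon^{1+\kappa}$ for small $\varepsilon$.

We claim that for some $c_1>0$ independent of $\varepsilon$,
\begin{equation}\label{eq:mass}
\frac1N\Big|\Big\{o\in K:\sum_vc_{ov}<\tfrac12\Big\}\Big|\le O(\varepsilon^{c_1})+o(1).
\end{equation}
Run the walk $(Y_t)$ from a uniform $o\in K$, and let $t_*\ge1$ be the first time at which $M_{oY_t}\le\varepsilon^{1+2\kappa}$. Since $M$ is stochastic, at most $\varepsilon^{-2}$ agents have a larger weight. By Equation (\ref{eq:Q}),
\[
\Prob(t_*>T_0)\le\varepsilon^{-2}\big(\rho^{T_0}+1/|K|\big)\le\varepsilon+o(1).
\]
At the times $t_*,\dots,t_*+n-1$ we have $\varepsilon^{1+3\kappa}\le M_{oY_t}\le\varepsilon^{1+\kappa}$, because $gn\le\kappa\ell$. By Equation (\ref{eq:avoid}), the probability that some block of $n$ consecutive positions, starting at a time at most $T_0$, avoids $\Gamma$ is at most
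\[
(T_0+1)\big(1-(1-\rho)\theta/16\big)^{n-1}.
\]
This is $O(\varepsilon^{c_1})$ for some $c_1\in(0,1)$. Outside these two events, the walk visits by time $T$ an agent for which the indicator in Equation (\ref{eq:weights}) equals one. Given $o$, the expected number of such visits is $\sum_vc_{ov}$. If this is below $1/2$, the walk from $o$ makes no such visit with probability above $1/2$. This proves Equation (\ref{eq:mass}).

\medskip\noindent\textit{Step 4: integration by parts.}
Suppose $c_{ov}>0$. Write $w=w(v)$ and $a_{ov}=\sum_uM_{ou}z^v_u$. All degrees in $B(v,R)$ are at most $L_1$, so Equation (\ref{eq:M}) gives
\[
\gamma M_{ov}\le a_{ov}\le2L_1(L_1/\lambda^3)^RM_{ov}.
\]
Hence $a_{ov}/\varepsilon=O(\varepsilon^\kappa)$ and $\varepsilon/a_{ov}=O(\varepsilon^{-3\kappa})$. Also $\dist(o,v)\le T$, so agents outside $B(v,R')$ are at distance at least $R'-T$ from $o$. By the choice of $R'$,
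\[
|D_wx_o-a_{ov}|\le\varepsilon^3\qquad\text{on }U_v .
\]

Let $f\in\mathcal F_\varepsilon$. The realised value $x_o$ is one of the two values whose difference is $D_wx_o$. Taylor's theorem therefore gives, on $U_v$,
\[
\frac\varepsilon{a_{ov}}D_w[f(x_o)]=\varepsilon f'(x_o)+O\Big(\frac{\varepsilon^3}{a_{ov}}+\frac{a_{ov}}\varepsilon\Big)=\varepsilon f'(x_o)+O(\varepsilon^\kappa).
\]
Since $U_v$ does not depend on $\omega_w$, averaging over that bit gives the exact identity
\[
\E\big[Z_v\,D_w[f(x_o)]\big]=\frac{\E[Z'_v\,f(x_o)]}{p(1-p)} .
\]
Put $X_o=\sum_vc_{ov}Z_v$ and $X'_o=\sum_vc_{ov}(\varepsilon/a_{ov})Z'_v$, where the sums are over $v$ with $c_{ov}>0$. Combining the last two displays and summing over $v$,
\begin{equation}\label{eq:ibp}
\E[X_o\,\varepsilon f'(x_o)]=\frac{\E[X'_o\,f(x_o)]}{p(1-p)}+O(\ell\varepsilon^\kappa).
\end{equation}

If $\sum_vc_{ov}\ge1/2$, then $\E X_o\ge q/2$. Also $\E X'_o=0$, $|f|\le1$ and $|\varepsilon f'|\le1$. Writing $\sd$ for standard deviation, Equation (\ref{eq:ibp}) gives for such $o$
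\[
\frac q2\,\big|\E\,\varepsilon f'(x_o)\big|\le\sd(X_o)+\frac{\sd(X'_o)}{p(1-p)}+O(\ell\varepsilon^\kappa).
\]
Apply Lemma \ref{lem:conc}(b) separately to each of the $O(\ell)$ contributing times in Equation (\ref{eq:weights}). Each of them has $\rho^t\le\rho^{\ell/g}=\varepsilon^\sigma$. By the triangle inequality and Cauchy--Schwarz,
\[
\frac1N\sum_{o\in K}\sd(X_o)\le O(\ell\varepsilon^\sigma)+o(1),\qquad
\frac1N\sum_{o\in K}\sd(X'_o)\le O(\ell\varepsilon^{\sigma-3\kappa})+o(1).
\]
We have $\sigma-3\kappa\ge\kappa$. For the agents counted in Equation (\ref{eq:mass}) we use the bound $|\varepsilon f'|\le1$. With $c=\min(c_1,\kappa/2)$, we conclude that
\begin{equation}\label{eq:flat}
\limsup_{N\to\infty}\frac1N\sum_{o\in K}\big|\E\,\varepsilon f'(x_o)\big|=O(\varepsilon^c).
\end{equation}

\medskip\noindent\textit{Step 5: conclusion.}
Neither $K$ nor the subsequence chosen in Step 2 depends on $\varepsilon$. Let $\nu$ be a further subsequential limit of $N^{-1}\sum_{o\in K}\E\delta_{x_o}$. Then $\nu\le\mu$, and $\nu$ has mass at least $1-2\eta$. By Equation (\ref{eq:flat}) and Lemma \ref{lem:ac}, $\nu$ has a density. So the singular part of $\mu$ has mass at most $2\eta$, and $\eta$ can be taken arbitrarily small.
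\end{proof}

\subsection*{A4: Proof of Theorem \ref{thm:main}}

We begin with part (a). Fix $h_0>0$ and $\eta>0$. If the networks are random, a diagonal argument gives sets of networks, of probability tending to one, such that every sequence drawn from them satisfies the hypotheses. We discard all other networks.

\medskip\noindent\textit{Revealing the bits with a macroscopic effect.}
Given the network and $p$, reveal bits one at a time as follows. Fix the bits revealed so far, and compute the numbers $s_w$ for the resulting monotone rule on the other bits. If some $s_w\ge N^{3/4}$, reveal the first such bit. Otherwise stop.

The conditional expectations of $\bar b$ form a martingale in $[-1,1]$. Each step has conditional variance
\[
p(1-p)(\E D_w\bar b)^2\ge p(1-p)\gamma^2N^{-1/2},
\]
where the expectation refers to the current restricted rule. So the expected number of revealed bits is at most $\sqrt N/(\gamma^2p(1-p))$.

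Let $\zeta$ record the network, the bias and the revealed bits. Given $\zeta$, the other bits are independent with bias $p$. Let $\chi(\zeta)$ be the susceptibility of the final restricted rule. Its mean, given the network and $p$, is at most $\chi_N(p)$, because it counts only the effects of unrevealed bits. Call $\zeta$ \textit{regular} if $p\in[p_0,1-p_0]$, if $\chi(\zeta)\le k$, and if at most $N^{3/4}$ bits were revealed. By Equation (\ref{eq:russo}) and Markov's inequality, we can fix $p_0$ and $k$ so that $\zeta$ is regular with probability at least $1-\eta$ for large $N$. The same is true for a fixed bias with bounded susceptibility, and this is the only use of the distribution of $p$. Along any sequence of regular $\zeta$, the restricted rules are diffuse.

\medskip\noindent\textit{Memory forces Equation (\ref{eq:active}).}
Let $L$ be large and $\theta$ small, to be fixed shortly. Call a regular $\zeta$ \textit{active} if its restricted rule satisfies Equation (\ref{eq:active}), and \textit{rigid} otherwise.

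Suppose $\zeta$ is rigid. Its rule has at most $kN/L$ heavy bits. Let $\tilde b_v$ be a point of $\Sigma$ nearest to $\E(b_v\mid\zeta,\omega_H)$. If $b_v\ne\tilde b_v$, then $b_v$ differs from this conditional mean by at least $\gamma/2$. So the expected number of such agents is at most $4\theta N/\gamma^2$. With conditional probability at least $1-4\sqrt\theta/\gamma^2$, there are at most $\sqrt\theta N$ of them.

For a given network and bias, there are at most $2^{N^{3/4}}$ regular values of $\zeta$, and each rigid one gives at most $2^{kN/L}$ vectors $\tilde b$. Consider the list of signal vectors that differ from one of these in at most $\sqrt\theta N$ places. Its length is at most
\[
2^{N^{3/4}+kN/L}\sum_{j\le\sqrt\theta N}\binom Nj|\Sigma|^j .
\]
Fix $L$ and $\theta$ so that this is at most $e^{h_0N/2}$ for large $N$, and so that $4\sqrt\theta/\gamma^2\le\eta$. A signal vector with memory above $h_0$ has probability below $e^{-h_0N}$. Such vectors on the list therefore have total probability at most $e^{-h_0N/2}$. It follows that
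\begin{equation}\label{eq:notactive}
\Prob(h_N>h_0\text{ and }\zeta\text{ is not active})\le2\eta+o(1).
\end{equation}

\medskip\noindent\textit{Passing to the limit.}
Let $\mathcal C$ be the set of all limits of $\E(\mu_N\mid\zeta=\zeta_N)$, over all subsequences and all choices of active $\zeta_N$. This set is closed, and by Proposition \ref{prop:core} each of its elements has a density. Let $\mathrm d$ be a metric for the weak topology that is bounded by $1$, with $\mathrm d(\cdot,\emptyset)=1$.

We have $\E(\mathrm d(\mu_N,\mathcal C)\mid\zeta)\to0$ uniformly over active $\zeta$. Otherwise, choose a sequence of active $\zeta_N$ for which this quantity stays away from zero, and a subsequence along which the conditional means of $\mu_N$ converge. Their limit lies in $\mathcal C$, and by Proposition \ref{prop:core}, $\mu_N$ converges to it in conditional probability. This is a contradiction.

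Together with Equation (\ref{eq:notactive}), this shows that for every $\delta>0$,
\[
\limsup_N\Prob\big(h_N>h_0,\ \mathrm d(\mu_N,\mathcal C)>\delta\big)\le2\eta .
\]
The condition defines an open set, so the same bound holds for the limit $(h,\mu)$. Letting $\delta\to0$, the probability that $h>h_0$ and $\mu$ has no density is at most $2\eta$. Since $\eta$ and $h_0$ were arbitrary, part (a) follows.

\medskip\noindent\textit{Part (b).}
If the networks are not bottleneck-free, then for some $\eta>0$ and along a subsequence there are sets $S$ with $\eta N\le|S|\le(1-\eta)N$ and $e(S,V\setminus S)=o(N)$. For random networks, this part is read for a given realisation of the sequence. Take $W=V$, and put $b_v=1$ on $S$ and $b_v=2\omega_v-1$ elsewhere. Then $h_N\ge-\eta\log\max(p,1-p)$, so $h>0$ almost surely in any limit.

For each $r$, Lemma \ref{lem:sparse}(a) shows that only $o(N)$ agents are within distance $r$ of an edge of the cut. By Equation (\ref{eq:M}), the other agents of $S$ have outcomes at least $1-2(1-\lambda)^r$. So every limit has $\mu(\{1\})\ge\eta$. \qed

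\subsection*{A5: Proof of Theorem \ref{thm:er} and Theorem \ref{thm:dich}}

We first record the properties of Equation (\ref{eq:rec}) that both proofs use. By induction on $t$, the pair $(x(t),b(t))$ is nondecreasing in $\omega$, and it changes sign when all bits are flipped. The convention for ties preserves both properties. Also, $x_v(t)$ and $b_v(t)$ are determined by the rooted ball $B(v,t)$ and the bits in it.

Put $\beta=1-\alpha$ and $y(t)=x(t+1)-x(t)$. In this section we use the inner product $\langle z,z'\rangle=N^{-1}\sum_vd_vz_vz'_v$ and its norm. The matrices $A$ and $M=\alpha(I-\beta A)^{-1}$ are self-adjoint contractions for it. The next lemma is an energy argument of the type introduced for threshold networks in \cite{goles}.

\begin{lemma}\label{lem:energy}
If $S$ is the set of agents that start at $+1$, then
\[
\sum_t\norm{y(t)}^2\le\frac{4\,e(S,V\setminus S)}{\alpha N},\qquad
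\sum_t\norm{b(t+1)-b(t)}^2\le\frac{16\,e(S,V\setminus S)}{\alpha^3N}.
\]
In particular the signals settle, and their final values form a monotone rule.
\end{lemma}

\begin{proof}
With $|x|$ taken entrywise, define
\[
\mathcal E(x)=\tfrac12\langle x,(I-\beta A)x\rangle-\alpha\langle|x|,\one\rangle+\tfrac\alpha2\langle\one,\one\rangle
=\frac\beta{2N}\sum_{\text{edges }uv}(x_u-x_v)^2+\frac\alpha2\,\big\lVert|x|-\one\big\rVert^2 .
\]
Then $\mathcal E\ge0$ and $\mathcal E(x(0))\le2e(S,V\setminus S)/N$. At any time, $y=\alpha b-(I-\beta A)x$ and $|x_v+y_v|-|x_v|\ge b_vy_v$. Therefore
\[
\mathcal E(x+y)-\mathcal E(x)\le-\norm y^2+\tfrac12\langle y,(I-\beta A)y\rangle\le-\tfrac\alpha2\norm y^2 .
\]
Summing over $t$ gives the first bound. The second follows from $\alpha(b(t+1)-b(t))=y(t+1)-\beta Ay(t)$. Each change of a signal $b_v$ contributes $4d_v/N$ to the second sum, so there are finitely many changes.
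\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:er}]
Let $S$ be an enclave, and start from $+1$ on $S$ and $-1$ elsewhere. If every signal in $S$ changed at least once, Lemma \ref{lem:energy} would give $4\vol(S)\le16\,e(S,V\setminus S)/\alpha^3$. This contradicts the definition of an enclave, so some agent $v(S)\in S$ keeps the signal $+1$ for ever.

By monotonicity, the final signal of $v(S)$ is $+1$ whenever all bits in $S$ equal $1$. By symmetry, it is $-1$ whenever they all equal $0$. Thus any prescribed vector of final signals excludes one of the two unanimous patterns on each enclave. If there are $cN$ disjoint enclaves of size at most $m$, independence gives
\[
h_N\ge-c\log\big(1-\min(p,1-p)^m\big).
\]
So $h>0$ almost surely in every limit. Assumption (1) holds with $\lambda=\min(\alpha,\beta)$, and Theorem \ref{thm:main}(a) gives the first statement.

Now let $G_N$ be the giant component of an Erd\H{o}s--R\'enyi graph on $n$ vertices with fixed mean degree greater than one. With high probability $N$ is of order $n$ and $\sum_vd_v^2=O(n)$, which gives Assumption (2).

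The stability theorem for the giant component \cite[Section 3.2]{bjr} states that for every $\eta'>0$ there is $\delta'>0$ such that, with high probability, no deletion of at most $\delta'n$ edges changes the size of the largest component by more than $\eta'n$. Deleting a cut of the giant component whose sides both have at least $\eta N$ agents reduces that size by at least $\eta N$, since the other components have size $o(n)$. Hence $G_N$ is bottleneck-free.

Finally, $G_N$ converges locally in probability to a Poisson branching process conditioned on survival \cite[Chapter 2]{hofstad}. So for each fixed $m$, with high probability a positive fraction of the agents are leaves at the end of a pendant path with $m$ vertices. For $N>2m$ these paths are disjoint. Each has volume $2m-1$ and one outgoing edge, so it is an enclave once $2m-1>4/\alpha^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
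We first show that the limit exists. Fix $p$ and $t$. By local convergence, the mean empirical distribution of $x(t)$ converges to a measure $\mu^p_t$. States at agents more than $2t$ apart are independent, and by Lemma \ref{lem:sparse}(a) all balls of fixed radius have size $o(N)$. So the empirical distribution itself converges to $\mu^p_t$ in probability.

By local convergence and Assumption (2), the limits
\[
\phi_t=\lim_N\E\norm{b(t+1)-b(t)}^2,\qquad
\psi_t=\lim_N\E\norm{y(t)}^2,\qquad
\mathcal V_t=\lim_N\frac1N\sum_v\Var b_v(t)
\]
exist. The networks have $O(N)$ edges, so Lemma \ref{lem:energy} shows that $\phi_t$ and $\psi_t$ are summable. Equation (\ref{eq:rec}) and the fact that signals equal $\pm1$ give, for $t<t'$,
\begin{equation}\label{eq:track}
x(t)=Mb(t)-\alpha^{-1}My(t),\qquad
\norm{b(t')-b(t)}^2\le\sum_{s=t}^{t'-1}\norm{b(s+1)-b(s)}^2 .
\end{equation}
All degrees are at least one. So the Wasserstein distance between $\mu^p_t$ and $\mu^p_{t'}$ is at most
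\[
\Big(\sum_{s\ge t}\phi_s\Big)^{1/2}+\alpha^{-1}\big(\sqrt{\psi_t}+\sqrt{\psi_{t'}}\big).
\]
Hence $\mu^p=\lim_t\mu^p_t$ exists.

Let $\chi_{N,t}$ be the susceptibility of the monotone rule $\omega\mapsto b(t)$. By Equation (\ref{eq:russo}) and two applications of Fatou's lemma, almost every $p$ satisfies
\[
\liminf_t\ \liminf_N\ \chi_{N,t}(p)<k\qquad\text{for some finite }k .
\]
Fix such a $p\in(0,1)$. By symmetry we may assume $p\ge1/2$. Put $\mathcal V=\liminf_t\mathcal V_t$.

Suppose first that $\mathcal V=0$. Each $\E b_v(t)$ vanishes at bias $1/2$ and is nondecreasing in the bias, so it is nonnegative. Hence $1-\E b_v(t)\le\Var b_v(t)$. Along a sequence of times, the limiting expected fraction of negative signals therefore tends to zero. By Assumption (2), so does $\lim_N\E\norm{b(t)-\one}^2$. Since $M\one=\one$, Equation (\ref{eq:track}) gives $\mu^p=\delta_1$.

Suppose instead that $\mathcal V>0$. Fix $t_0$ with $\mathcal V_{t_0}>\mathcal V/2$ and $\sum_{s\ge t_0}\phi_s<\mathcal V/16$. Choose times $t_j\to\infty$, all above $t_0$, and sizes $N_j\to\infty$ with $\chi_{N_j,t_j}(p)\le k$. We can take each $N_j$ so large that the following hold on $G_{N_j}$:
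\begin{itemize}
\item every ball of radius $t_j$ contains at most $N_j/j$ agents;
\item $\E\norm{b(t_j)-b(t_0)}^2\le\mathcal V/16$ and $\E\norm{y(t_j)}^2\le\psi_{t_j}+1/j$;
\item the mean empirical distribution of $x(t_j)$ is within Wasserstein distance $1/j$ of $\mu^p_{t_j}$.
\end{itemize}
The rules $b(t_j)$ on $G_{N_j}$ are diffuse, since $s_w\le N_j/j$ for every $w$. By Equation (\ref{eq:track}), the mean empirical distribution of $Mb(t_j)$ converges to $\mu^p$.

It remains to verify Equation (\ref{eq:active}). The set $H\subset V$ of heavy bits of $b(t_j)$ has at most $kN_j/L$ elements. By Lemma \ref{lem:sparse}(a), we can fix $L$ so that $|B(H,t_0)|\le\mathcal VN_j/4$ for large $j$. Outside $B(H,t_0)$, the signal $b_v(t_0)$ is independent of $\omega_H$. So for large $j$,
\[
\frac1{N_j}\sum_v\E\Var(b_v(t_0)\mid\omega_H)\ge\frac{\mathcal V}2-\frac{\mathcal V}4=\frac{\mathcal V}4 .
\]
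The square root of the left side is a seminorm of the random vector $b(t_0)$, and this seminorm is dominated by $(\E\norm\cdot^2)^{1/2}$. Replacing $b(t_0)$ by $b(t_j)$ therefore lowers it by at most $\sqrt{\mathcal V}/4$. So Equation (\ref{eq:active}) holds with $\theta=\mathcal V/16$, and Proposition \ref{prop:core} shows that $\mu^p$ has a density.
\end{proof}

\end{document}
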